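# Natural Actor–Critic via Hamiltonian Flow: Global Regularity and Convergence for Smooth Elliptic Diffusions with Controlled Volatility

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-time soft actor–critic trains a critic and a policy together. When the action controls the volatility, the policy depends on second derivatives of the value estimate and also sets the leading coefficient of its equation. It is then unclear whether the training dynamics even exist for all time. We show that with a natural-gradient actor, exact expectations and no function approximation, these dynamics are equivalent to a single Hamiltonian value flow with an explicit time-dependent reward. For smooth bounded data, uniformly elliptic noise and positive temperature, they stay smooth and converge exponentially, with all derivatives, at a sharp rate. This holds in every dimension and for every constant ratio of actor speed to critic speed. The model-free algorithm with bounded irregular holding times $U$ of small mean $h$ follows these dynamics within $O(h)$ for all iterations, provided its step is at most $1/\mathbb E[1/U]$ and $\mathbb E[1/U]$ is at most polynomial in $1/h$. Ellipticity cannot be dropped: in a deterministic example, the critic blows up in finite time at every actor speed.

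## 1 Introduction

As decisions become frequent, the usual $Q$-function stops distinguishing actions, and the relevant signal becomes the advantage rate $q$ (Baird, 1994; Jia & Zhou, 2023). Nguyen (2026) proposed to estimate $q$ from transitions of irregular duration and to move the value function along the *Hamiltonian flow* $\dot V=H(V)$. The resulting algorithm, CT-SAC, keeps a single critic $Q=V+q$ and a separate actor.

That paper's analysis takes the actor to be the exact Boltzmann policy of the current critic, which removes the actor from the dynamics. A learned actor lags behind its critic. With controlled volatility, the lag creates a feedback loop in the highest derivatives. Convergence of values says little about this loop, because passing from $V$ to $q$ divides the error by the holding time. Even with uncontrolled volatility, the actor–critic analysis of Zhou & Lu (2024) assumes that derivatives stay bounded during training and that the actor is slow enough.

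We find that for a natural-gradient actor, the Hamiltonian flow describes the coupled system exactly. A suitable **time average** of the value estimate solves the Hamiltonian flow for a reward that is switched on gradually. That equation is convex, so Evans–Krylov theory supplies the missing derivative bounds.

**Contribution.** All results concern exact expectations, unrestricted function classes, constant learning speeds and smooth bounded data.

(1) We reduce the actor–critic dynamics to one scalar Hamiltonian flow (Theorem 3.1). Under uniform ellipticity and at positive temperature, we deduce global smoothness and exponential convergence at every speed ratio (Theorem 4.1). The control of the volatility need not be small, and the discount need not be large.

(2) In the same setting, we prove convergence of the model-free algorithm under the step-size and holding-time conditions (7) (Theorem 4.2). For small mean holding time $h$, the critic and log-policy have error $O(e^{-\lambda t}+h)$ after training time $t$. The policy loses $O(e^{-2\lambda t}+h^2)$ in the continuous-time problem. No inverse power of the holding time appears.

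(3) We treat two boundary cases. With finitely many actions and elliptic noise, the unregularized flow stays smooth and has loss $O(1/t)$ (Theorem 4.3). Without noise, a learned actor can make the critic blow up on a problem where the Boltzmann actor keeps it bounded (Theorem 4.4).

**Organization.** Section 2 fixes notation. Section 3 gives the algorithm and the reduction, and Section 4 states the guarantees. Related work is in Appendix A, and the proofs are in Appendices B–F.

## 2 Preliminaries

### 2.1 Stochastic control formulation

The state follows
$$dX_s=b(X_s,a_s)\,ds+\sigma(X_s,a_s)\,dW_s$$
in $\mathbb R^d$. Actions lie in a compact metric space $\mathcal A$ with a reference probability measure $da$. A policy is a density $\pi(a\mid x)$, and $\langle\pi,f\rangle(x)=\int f(x,a)\pi(a\mid x)\,da$.

Let $\mathcal S$ be the class of bounded Borel functions $f(x,a)$ that are smooth in $x$, with each derivative bounded on $\mathbb R^d\times\mathcal A$. Define $\mathcal S_T$ in the same way for functions of $(t,x,a)$ that are smooth in $(t,x)\in[0,T]\times\mathbb R^d$. For $\mathcal S_\infty$ the bounds are uniform on $[0,\infty)$. Functions that do not depend on $a$ are included. We write $\|\cdot\|$ for the sup-norm in $(x,a)$, and $\|\cdot\|_n$ when $x$-derivatives up to order $n$ are included.

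**Assumption 2.1 (Smooth data).** The coefficients $b,\sigma$, the reward $r$, the initial critic $Q_0$ and the initial log-policy $\log\pi_0$ belong to $\mathcal S$.

**Assumption 2.2 (Ellipticity).** $\sigma\sigma^\top\succeq\underline\sigma^2I$ for some $\underline\sigma>0$.

Fix a discount $\beta>0$ and, except in Theorem 4.3, a temperature $\alpha>0$. Let $L^a=b\cdot\nabla+\frac12\mathrm{Tr}(\sigma\sigma^\top\nabla^2)$. A policy with $\log\pi\in\mathcal S$ has value
$$V^\pi(x)=\mathbb E_x\int_0^\infty e^{-\beta s}\langle\pi,r-\alpha\log\pi\rangle(X_s)\,ds,$$
where $X$ has the policy-averaged generator $\langle\pi,L^a\rangle$ (Wang et al., 2020). Put $V^*=\sup_\pi V^\pi$.

### 2.2 Generators and Hamiltonians

For a function $V$ of the state, write
$$AV(x,a)=L^aV(x)-\beta V(x),\qquad BV=V+AV,\qquad A^\pi V=\langle\pi,AV\rangle .$$
The soft maximum and Boltzmann policy of $f(x,a)$ are
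$$G(f)=\alpha\log\int e^{f/\alpha}\,da,\qquad \pi_f=e^{(f-G(f))/\alpha}.$$
They satisfy the standard identities
$$G(f)=\max_\pi\langle\pi,f-\alpha\log\pi\rangle,\qquad G'(f)=\pi_f,\qquad G''(f)=\alpha^{-1}\mathrm{Cov}_{\pi_f}.\tag{1}$$
Thus $G$ is convex, monotone and 1-Lipschitz. Also $G(0)=0$, and $G(f+c)=G(f)+c$ when $c$ does not depend on $a$. The Hamiltonian is $H(V)=G(r+AV)$.

Suppose $V\in\mathcal S$ solves $H(V)=0$, and put $Q^*=r+BV$ and $\pi^*=\pi_{Q^*}$. Itô's formula gives
$$V(x)-V^\pi(x)=\alpha\,\mathbb E_x\int_0^\infty e^{-\beta s}\,\mathrm{KL}(\pi\|\pi^*)(X_s)\,ds,$$
so $V=V^*$. The quantity $\alpha\,\mathrm{KL}(\pi_\theta\|\pi^*)$ equals the Taylor remainder $G(Q^*)-G(\theta)-\langle\pi_\theta,Q^*-\theta\rangle$. By (1), therefore,
$$0\le V^*-V^{\pi_\theta}\le\frac{\|\theta-Q^*\|^2}{2\alpha\beta}.\tag{2}$$

## 3 Formulation

### 3.1 A single critic with a learned actor

Let the holding time $U\in(0,1]$ be independent of the state, the action and the noise. Let $P^a_u$ be the semigroup under the constant action $a$. Define
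$$A_Uf=\mathbb E\Big[\frac{e^{-\beta U}P_U^af-f}{U}\Big],\qquad B_U=I+A_U,\qquad h=\mathbb E[U],\qquad \Lambda=\mathbb E[1/U].$$

**Algorithm 1 (CT-SAC with a mirror-descent actor).** Choose a step $\tau>0$ and a speed ratio $\kappa>0$. Put $\eta=\kappa\tau/(1+\kappa\tau)$ and $\theta_0=\alpha\log\pi_0$. With $\pi_k=\pi_{\theta_k}$, iterate
$$\begin{aligned}S_k&=\langle\pi_k,Q_k-\alpha\log\pi_k\rangle,\\ Q_{k+1}&=(1-\tau)Q_k+\tau(r+B_US_k),\\ \theta_{k+1}&=(1-\eta)\theta_k+\eta Q_{k+1}.\end{aligned}\tag{3}$$

The critic update is the conditional expectation of the regression target of Nguyen (2026). It uses transitions only. The new policy maximizes
$$\langle\pi,Q_{k+1}-\alpha\log\pi\rangle-\frac{\alpha}{\kappa\tau}\mathrm{KL}(\pi\|\pi_k),$$
so it takes one proximal step toward the Boltzmann policy. The analysis in that paper corresponds to setting $\theta_k=Q_k$ instead.

As $\tau,h\to0$ with $t=k\tau$, the formal limit is the **actor–critic flow**
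$$\dot Q=r-Q+BS,\qquad\dot\theta=\kappa(Q-\theta),\qquad S=G(\theta)+\langle\pi_\theta,Q-\theta\rangle,\tag{4}$$
started at $(Q_0,\theta_0)$. The expression for $S$ is that of (3), because $\alpha\log\pi_\theta=\theta-G(\theta)$. The policy $\pi(t)=\pi_{\theta(t)}$ follows the natural gradient of the soft actor objective.

### 3.2 Challenges under controlled volatility

For a given actor, the critic solves a linear parabolic problem with diffusion matrix $\langle\pi,\sigma\sigma^\top\rangle$. Schauder estimates bound its second derivatives, with constants that depend on the Hölder norm of $\pi$. But $\pi$ is driven by those same second derivatives. The resulting inequality is superlinear and closes only for a short time.

### 3.3 Actor–critic as a Hamiltonian flow

Define $\psi$ and $\phi$, separately at each $(x,a)$, by
$$\dot\psi=r-\psi,\qquad\dot\phi=\kappa(\psi-\phi),\qquad\psi(0)=Q_0,\qquad\phi(0)=\theta_0.$$
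Both tend exponentially to $r$. For example, if $Q_0=r$ and $\pi_0$ is uniform, then $\phi=(1-e^{-\kappa t})r$.

**Theorem 3.1 (Exact Reduction).** *Under Assumption 2.1, a pair $(Q,\theta)\in\mathcal S_T^2$ solves (4) if and only if*
$$\theta=\phi+BZ,\qquad Q=\psi+B(Z+\dot Z/\kappa),\tag{5}$$
*where $Z(t,x)$ belongs to $\mathcal S_T$ and solves the Hamiltonian flow with reward $\phi$:*
$$\dot Z=G(\phi+AZ),\qquad Z(0)=0.\tag{6}$$

*Proof.* Let $J=1+\kappa^{-1}\partial_t$. The actor equation says that $Q=J\theta$. Since $G'(\theta)=\pi_\theta$, it also gives
$$S=G(\theta)+\kappa^{-1}\langle\pi_\theta,\dot\theta\rangle=J\,G(\theta).$$

Given a solution of (4), define $V$ and $Z$ by $\dot V+V=S$ and $JZ=V$, both starting at zero. By linearity, $Q=\psi+BV$ and $\theta=\phi+BZ$. The function $g=\dot Z+Z-G(\theta)$ satisfies
$$Jg=\dot V+V-S=0,\qquad g(0)=-G(\theta_0)=0.$$
Hence $g=0$, which is (6).

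Conversely, let $Z$ solve (6) and put $V=JZ$. Then $V(0)=G(\theta_0)/\kappa=0$, so (5) has the right initial values. It gives $Q=J\theta$, and hence $S=JG(\theta)=J(\dot Z+Z)=\dot V+V$. Therefore $\dot Q+Q=r+BS$. $\square$

## 4 Theoretical analysis

Put $\lambda_*=\min\{1,\beta,\kappa\}$. We treat the flow first and then the algorithm.

**Theorem 4.1 (Flow Convergence).** *Let Assumptions 2.1 and 2.2 hold. For every $\kappa>0$, the flow (4) has a solution in $\mathcal S_\infty^2$, unique in $\mathcal S_T^2$ for each $T$. The optimal value $V^*$ belongs to $\mathcal S$ and solves $H(V^*)=0$. For every $n\ge0$ and $\lambda\in(0,\lambda_*)$,*
$$\|Q(t)-Q^*\|_n+\|\theta(t)-Q^*\|_n+\|\log\pi(t)-\log\pi^*\|_n\le C_{n,\lambda}\,e^{-\lambda t}.$$
*In general, $\lambda_*$ cannot be replaced by a larger number.*

**Proof sketch.** Equation (6) is convex and uniformly parabolic, so its second derivatives have Hölder bounds independent of time. Then $\dot Z$ solves a linear equation with smooth coefficients and a decaying source. $\square$

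For the algorithm, fix any $M\ge1$ and require
$$0<\tau\le1/\Lambda,\qquad\Lambda\le h^{-M}.\tag{7}$$
The second condition allows very short and very long holding times to be mixed.

**Theorem 4.2 (Algorithm Convergence).** *Let Assumptions 2.1 and 2.2 hold, and fix $\kappa>0$, $M\ge1$ and $\lambda\in(0,\lambda_*)$. There are $h_0,C>0$ such that, for every law of $U$ on $(0,1]$ and every $\tau$ satisfying $h\le h_0$ and (7),*
$$\sup_{k\ge0}\big(\|Q_k-Q(k\tau)\|+\|\theta_k-\theta(k\tau)\|\big)\le Ch.\tag{8}$$
*Consequently, for all $k\ge0$,*
$$\|Q_k-Q^*\|+\|\log\pi_k-\log\pi^*\|\le C(e^{-\lambda k\tau}+h),$$
$$0\le V^*-V^{\pi_k}\le C(e^{-2\lambda k\tau}+h^2).$$
*The order $h$ of the critic error cannot be improved.*

**Proof sketch.** We correct the flow so that it solves (3) up to an arbitrarily high power of $h$. A discrete form of Theorem 3.1 shows that perturbations grow at an exponential rate independent of $h$. This proves (8) up to a time of order $\log(1/h)$. By then, a comparison argument places the iterates within $O(h)$ of their limit. $\square$

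Without entropy regularization, the natural actor–critic flow is
$$\dot Q=r-Q+B\langle\pi,Q\rangle,\qquad\partial_t\log\pi=\kappa\big(Q-\langle\pi,Q\rangle\big).\tag{9}$$

**Theorem 4.3 (Zero Temperature).** *Let Assumptions 2.1 and 2.2 hold, and let $\mathcal A$ be finite with the uniform measure. For every $\kappa>0$, (9) has a unique global solution with $Q,\log\pi\in\mathcal S_T$ for all finite $T$. With values computed at $\alpha=0$,*
$$0\le V^*-V^{\pi(t)}\le C/t.$$

**Proof sketch.** The reduction holds with $\partial_t$ in place of $J$. Comparison gives $Z\ge tV^*-C$, and the value estimate $\dot Z$ is increasing up to an exponentially small error. $\square$

In (5), the critic involves $\dot Z$ and is therefore less regular than the actor. Without noise, this difference can be fatal.

**Theorem 4.4 (Blow-up without Ellipticity).** *Let $d=1$, $\mathcal A=\{\pm1\}$ with the uniform measure, $b=a$, $\sigma=0$ and $\alpha=\beta=1$. Let $r=Q_0=-\cos x$, and let $\pi_0$ be uniform. For every $\kappa>0$:*

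1. *There is $T<\infty$ such that (4) has a smooth solution on $[0,T)$ and $\|Q(t)\|\to\infty$ as $t\uparrow T$.*
2. *Under (7) with $M$ fixed, Algorithm 1 satisfies $\sup_k\|Q_k\|\to\infty$ as $h\to0$.*
3. *With the Boltzmann actor $\theta_k=Q_k$, the same supremum stays bounded.*

**Proof sketch.** Equation (6) becomes a first-order Hamilton–Jacobi equation. Its characteristics cross, and the critic diverges at the first crossing. $\square$

## 5 Conclusion

A natural-gradient actor and its critic together follow a Hamiltonian flow. For smooth uniformly elliptic problems, this gives global regularity under controlled volatility, convergence at every speed ratio, and policy bounds that persist as holding times shrink.

The results do not cover sampling error, function approximation, state-dependent learning speeds or the reparameterized gradient used in deep implementations. Constants may depend on the dimension, the data, $\alpha$, $\beta$ and $\kappa$.

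## A Related works

**Policy optimization for diffusions.** Sethi et al. (2024) prove well-posedness and convergence of mirror descent with an exact critic under drift control. Zhou & Lu (2024) study a different coupled flow, under the restrictions described in Section 1. Policy iteration, which evaluates each policy exactly, has recently been shown to converge with controlled volatility (Miao, 2026; arXiv:2612.40236). Rates are also known for a proximal policy method (arXiv:2612.14350) and a policy gradient flow (Hernandez et al., 2026). Tang et al. (2022) study regularity of the stationary equation $H(V)=0$. To our knowledge, global derivative bounds for an unrestricted actor and critic that evolve together under controlled volatility are new.

**Averaging identities in discrete time.** The closest precursor of Theorem 3.1 is the telescoping of log-partition functions in KL-regularized value iteration, where the KL penalty is part of the backup (Azar et al., 2012; Vieillard et al., 2020). With an exact critic, Müller & Cayci (2024) identify the natural gradient flow with a path of regularized optima. Our use of this kind of algebra is to obtain a closed convex parabolic equation, and from it both regularity and blow-up. Zorba et al. (2025) treat linear critics with time-scale separation, and Chen et al. (2026) analyze regularized mirror descent with one-step TD updates. Lemma D.1 is of the latter type, and we claim no novelty for it.

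**Model-free learning and discretization.** Mou (2026) treats sampling error and function approximation under drift control. Pham et al. (2026) study the gap between regularized discrete-time and continuous-time problems. Theorem 4.2 concerns the whole training trajectory. Its use of high-order approximate solutions follows Strang (1964).

We do not use the convergence theorems of Nguyen (2026). Their one-step constants depend on derivatives of the current iterate, which an explicit step with the exact generator does not keep bounded. For Brownian motion with one action, that step multiplies frequency $\xi$ by $1-\tau(\beta+|\xi|^2/2)$.

## B Preliminaries for theoretical analysis

We use the maximum principle for bounded classical solutions and two standard results. Here $C^\gamma$ and $C^{2+\gamma}$ are the parabolic Hölder spaces.

**(P1) Schauder theory** (Krylov, 1996, Chapters 8–9). Let $\mathcal L$ be uniformly elliptic with coefficients in $C^\gamma([0,T]\times\mathbb R^d)$. For $f\in C^\gamma$ and $z_0\in C^{2+\gamma}$, the problem $\dot z=\mathcal Lz+f$, $z(0)=z_0$, has a unique solution in $C^{2+\gamma}$. It satisfies
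$$\|z\|_{C^{2+\gamma}}\le C\big(\sup|z|+\|f\|_{C^\gamma}+\|z_0\|_{C^{2+\gamma}}\big),$$
with $C$ independent of $T$.

**(P2) Evans–Krylov estimate** (Evans, 1982; in parabolic form, Krylov, 1987, and Wang, 1992). Let $F(t,x,\xi)$ be convex and Lipschitz in $\xi=(v,p,\Gamma)$ and uniformly elliptic in the matrix $\Gamma$. Suppose $|F(t,x,0)|\le K$ and
$$|F(t,x,\xi)-F(t',x',\xi)|\le K(1+|\xi|)(|t-t'|+|x-x'|).$$
Then every classical solution of $\dot v=F(t,x,v,\nabla v,\nabla^2v)$ in a backward parabolic cylinder of radius one satisfies $\|v\|_{C^{2+\gamma}}\le C(1+\sup|v|)$ in the cylinder of half the radius. The constants $\gamma\in(0,1)$ and $C$ depend only on $d$ and these structural bounds.

By a *seminorm* on $\mathcal S_\infty$ we mean the supremum of one $(t,x)$-derivative, possibly of order zero. Assumptions 2.1 and 2.2 are in force through Appendix E.

**Lemma B.1 (Linear equation).** *Let $\pi\in\mathcal S_\infty$ be a time-dependent policy, and let $0\le\lambda<\beta$. If $e^{\lambda t}f\in\mathcal S_\infty$, then the solution of $\dot z=A^\pi z+f$, $z(0)=0$, has $e^{\lambda t}z\in\mathcal S_\infty$. Each seminorm of $e^{\lambda t}z$ is at most a constant times a finite sum of seminorms of $e^{\lambda t}f$.*

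*Proof.* Multiplying by $e^{\lambda t}$ replaces $\beta$ by $\beta-\lambda$, so we may take $\lambda=0$. The maximum principle gives $\sup|z|\le\sup|f|/\beta$. Now (P1) bounds $z$ in $C^{2+\gamma}$, uniformly in time. Applying (P1) successively to spatial difference quotients bounds all spatial derivatives. The equation then bounds the time derivatives. $\square$

**Lemma B.2 (Hamiltonian flow).** *For every $\phi\in\mathcal S_\infty$, equation (6) has a solution in $\mathcal S_\infty$. Comparison and uniqueness hold in each $\mathcal S_T$.*

*Proof.* For any $f,f'$, the mean value theorem gives $G(f)-G(f')=\langle\bar\pi,f-f'\rangle$, where $\bar\pi$ is an average of Boltzmann policies. The maximum principle therefore gives comparison, uniqueness and the bound $\sup|Z|\le\sup|\phi|/\beta$.

*A priori estimate.* Put
$$F(t,x,v,p,\Gamma)=G\big(\phi-\beta v+b\cdot p+\tfrac12\mathrm{Tr}(\sigma\sigma^\top\Gamma)\big).$$
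This function is convex in $(v,p,\Gamma)$. Its derivatives in these variables are $-\beta$, $\langle\pi,b\rangle$ and $\frac12\langle\pi,\sigma\sigma^\top\rangle$ for a policy $\pi$. Since $G$ is 1-Lipschitz, the other hypotheses of (P2) hold too.

Let $Z$ be a $C^{2+\gamma}$ solution on $[0,T]$. With $c=G(\phi(0))$, extend it to $t\in[-1,0]$ by setting
$$Z(t)=tc,\qquad\phi(t)=\phi(0)-tAc.$$
The extension is a classical solution, and the extended $\phi$ is Lipschitz. Hence (P2) bounds $Z$ in $C^{2+\gamma}([0,T]\times\mathbb R^d)$, independently of $T$.

*Existence.* Replace $\phi$ by $s\phi$ with $s\in[0,1]$. For $s=0$ the solution is zero. The function $F$ is smooth, and its derivatives are bounded when $(v,p,\Gamma)$ is bounded. Thus $(s,Z)\mapsto\dot Z-G(s\phi+AZ)$ is a $C^1$ map into $C^\gamma$, defined for $Z\in C^{2+\gamma}$ with $Z(0)=0$. Its derivative in $Z$ is invertible by (P1), so the set of solvable $s$ is open. It is closed by the a priori estimate, which is uniform in $s$, and the Arzelà–Ascoli theorem. Hence it contains $s=1$, for every $T$.

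*Higher regularity.* Spatial difference quotients of $Z$ solve linear equations whose coefficients and sources are bounded in $C^\gamma$ on $[0,\infty)$. By (P1) and induction, every spatial derivative is bounded in $C^{2+\gamma}$. Equation (6) then bounds the time derivatives. $\square$

## C Proof of flow convergence (Theorem 4.1)

Fix $\lambda\in(0,\lambda_*)$. The linear equations for $\psi$ and $\phi$ show that $e^{\lambda t}(\psi-r)$ and $e^{\lambda t}(\phi-r)$ belong to $\mathcal S_\infty$. Lemma B.2 and Theorem 3.1 give existence and uniqueness, with $Z,Q,\theta,\pi\in\mathcal S_\infty$.

Differentiating (6), we find that $w=\dot Z$ solves
$$\dot w=A^\pi w+\langle\pi,\dot\phi\rangle,\qquad w(0)=0.$$
By Lemma B.1, $e^{\lambda t}w\in\mathcal S_\infty$. Thus $Z(t)$ converges at rate $e^{-\lambda t}$ in every norm $\|\cdot\|_n$. By (6), its limit solves $H(V)=0$, so it equals $V^*$ by Section 2.2. Formula (5) now gives the bounds for $Q$ and $\theta$. The bound for $\log\pi=(\theta-G(\theta))/\alpha$ follows.

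For sharpness, first take $\pi_0=\pi^*$ and $Q_0=Q^*+1$. Then $\pi(t)=\pi^*$ and $Q(t)=Q^*+e^{-\beta t}$.

Next take two actions, and let $r,Q_0,\pi_0$ be independent of $x$. Then $BS=(1-\beta)S$ does not depend on the action. The difference of $Q-Q^*$ between the two actions is therefore a constant times $e^{-t}$. If that constant is zero, the corresponding difference of $\log\pi-\log\pi^*$ is a constant times $e^{-\kappa t}$. So each of the three rates occurs. $\square$

## D Proof of algorithm convergence (Theorem 4.2)

Constants below do not depend on $\tau$ or on the law of $U$. Jensen's inequality and (7) give $\tau\le1/\Lambda\le h\le1$. We also have $\|A_Uf\|\le2\Lambda\|f\|$ and $\|B_Uf\|\le3\Lambda\|f\|$.

Write $A_U^\pi=\langle\pi,A_U\,\cdot\rangle$. Since $\tau\Lambda\le1$, the operator $I+\tau A_U^\pi$ is positive for every policy $\pi$. Its total mass is $1-\tau\beta_U$, where
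$$\beta_U=\mathbb E\big[(1-e^{-\beta U})/U\big]\in[\beta-\beta^2h/2,\ \beta].$$

For sequences, put
$$\partial_\tau f_k=\frac{f_{k+1}-f_k}{\tau},\qquad J_\tau f_k=f_k+\frac{f_k-f_{k-1}}{\kappa\tau}\quad(k\ge1).$$
These operators commute. The equation $J_\tau f_k=e_k$ means $f_k=(1-\eta)f_{k-1}+\eta e_k$. In particular, the actor update is $J_\tau\theta_k=Q_k$.

### D.1 Convergence at fixed holding times

By (1) and positivity, the map $\mathcal TV=V+\tau G(r+A_UV)$ is monotone. For constants $c$, it satisfies $\mathcal T(V+c)=\mathcal TV+(1-\tau\beta_U)c$. It is therefore a contraction on bounded Borel functions, with a fixed point $V^U$ satisfying $\|V^U\|\le\|r\|/\beta_U$. Put $Q^U=r+B_UV^U$, so that $G(Q^U)=V^U$.

**Lemma D.1.** *For small $h$ and all $k\ge0$,*
$$\|Q_k-Q^U\|+\|\theta_k-Q^U\|\le C\Lambda^2e^{-\lambda k\tau}.$$

*Proof.* Choose $\lambda'\in(\lambda,\lambda_*)$. For small $h$, each of $1-\tau$, $1-\eta$ and $1-\tau\beta_U$ is at most $e^{-\lambda'\tau}$. We repeatedly use the following fact for nonnegative sequences:
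$$x_{k+1}\le e^{-\lambda'\tau}x_k+K\tau e^{-\lambda k\tau}\quad\Longrightarrow\quad x_k\le C(x_0+K)e^{-\lambda k\tau}.$$

Define sequences by
$$\partial_\tau\psi_k=r-\psi_k,\qquad J_\tau\phi_k=\psi_k,\qquad\partial_\tau V_k=S_k-V_k,\qquad J_\tau Z_k=V_k,$$
with $\psi_0=Q_0$, $\phi_0=\theta_0$ and $V_0=Z_0=0$. Then
$$Q_k=\psi_k+B_UV_k,\qquad\theta_k=\phi_k+B_UZ_k,\qquad\|\psi_k-r\|+\|\phi_k-r\|\le Ce^{-\lambda k\tau}.$$

*Upper bound.* By (1), $S_k\le G(Q_k)$. Hence $V_{k+1}\le\mathcal TV_k+\tau\|\psi_k-r\|$, which gives $V_k\le V^U+Ce^{-\lambda k\tau}$. Averaging gives the same upper bound for $Z_k$.

*Lower bound.* For $k\ge1$, convexity of $G$ gives
$$S_k=G(\theta_k)+\frac{\langle\pi_k,\theta_k-\theta_{k-1}\rangle}{\kappa\tau}\ge J_\tau G(\theta)_k.$$
Therefore $g_k=\partial_\tau Z_k+Z_k-G(\theta_k)$ satisfies $J_\tau g_k\ge0$. Since $g_0=\eta S_0$, we get $g_k\ge-(1-\eta)^k\|S_0\|$. Thus
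$$Z_{k+1}=Z_k+\tau G(\phi_k+A_UZ_k)+\tau g_k\ge\mathcal TZ_k-C\tau e^{-\lambda k\tau}.$$
Together, the two bounds give $\|Z_k-V^U\|\le Ce^{-\lambda k\tau}$, and so $\|\theta_k-Q^U\|\le C\Lambda e^{-\lambda k\tau}$.

*The critic.* The error $e_k=V_k-V^U$ satisfies
$$e_{k+1}=(I+\tau A_U^{\pi_k})e_k+\tau\big[G(\theta_k)-G(Q^U)+\langle\pi_k,Q^U-\theta_k+\psi_k-r\rangle\big].$$
The bracket has norm at most $C\Lambda e^{-\lambda k\tau}$, and hence so does $e_k$. Applying $B_U$ proves the bound for $Q_k$. $\square$

### D.2 Approximate solutions of every order

Write $Y=(Q,\theta)$ for the flow and $Y_k=(Q_k,\theta_k)$ for the iterates. Regard $S$ in (4) as a smooth function of such a pair. Its derivative in the direction $y=(y^Q,y^\theta)$ is
$$S'(Y)y=\langle\pi_\theta,y^Q\rangle+\langle m,y^\theta\rangle,\qquad m=\frac{\pi_\theta}{\alpha}\big(Q-\theta-\langle\pi_\theta,Q-\theta\rangle\big).\tag{10}$$
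Here $m$ is the derivative of $\pi_\theta$ in the direction $Q-\theta$. Along the flow, $m=\dot\pi/\kappa$.

For $\tilde Y=(\tilde Q,\tilde\theta)\in\mathcal S_\infty^2$, define the continuous and discrete residuals
$$\mathcal D(\tilde Y)=\big(\partial_t\tilde Q+\tilde Q-r-BS(\tilde Y),\ \ \partial_t\tilde\theta-\kappa(\tilde Q-\tilde\theta)\big),$$
$$\mathcal D_h(\tilde Y)=\big(\partial_\tau\tilde Q+\tilde Q-r-B_US(\tilde Y),\ \ \partial_\tau\tilde\theta-\kappa(\tilde Q-\tilde\theta)(\cdot+\tau)\big),$$
where $\partial_\tau f(t)=(f(t+\tau)-f(t))/\tau$. In this subsection, $O(h^j)$ means that every seminorm is at most a constant times $h^j$. The constant may depend on the seminorm.

**Lemma D.2.** *For every integer $N\ge1$ there is $\tilde Y\in\mathcal S_\infty^2$ with*
$$\tilde Y(0)=Y(0),\qquad\tilde Y=Y+O(h),\qquad\mathcal D_h(\tilde Y)=O(h^N).$$
*The constants may depend on $N$.*

*Proof.* **Step 1: Consistency.** Two applications of Dynkin's formula give
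$$e^{-\beta u}P_u^af-f-uAf=\int_0^u(u-s)e^{-\beta s}P_s^a(L^a-\beta)^2f\,ds.$$
Differentiating the stochastic flow gives the standard bound $\|P^a_sf\|_n\le C_n\|f\|_n$ for $s\le1$. Hence
$$\|(A_U-A)f\|_n\le C_nh\|f\|_{n+4}.$$
In particular, the iterates belong to $\mathcal S$.

Put $\mathcal E=\mathcal D_h-\mathcal D$. Since $\tau\le h$, this bound and Taylor's formula in time show that, if $\tilde Y=O(1)$ and $y=O(h^j)$, then
$$\mathcal E(\tilde Y)=O(h),\qquad\mathcal E(\tilde Y+y)-\mathcal E(\tilde Y)=O(h^{j+1}).\tag{11}$$

**Step 2: The linearized flow.** Given $f=(f^Q,f^\theta)=O(h^j)$, we solve $\mathcal D'(Y)y=f$ with $y(0)=0$. Solve the following equations in order, all with zero initial values:
$$\dot y_\circ^Q+y_\circ^Q=f^Q,\qquad\dot y_\circ^\theta=\kappa(y_\circ^Q-y_\circ^\theta)+f^\theta,$$
$$Jg=S'(Y)y_\circ,\qquad\dot z=A^\pi z+g.$$
The first three are damped ordinary differential equations, and Lemma B.1 applies to the last. All four solutions are therefore $O(h^j)$.

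Put $v=Jz$ and $y=y_\circ+(Bv,Bz)$. Then $y=O(h^j)$, and $y(0)=0$ because $\dot z(0)=0$. By (10) and $m=\dot\pi/\kappa$,
$$S'(Y)y=Jg+J\langle\pi,Bz\rangle=J(\dot z+z)=\dot v+v.$$
Substitution now gives $\mathcal D'(Y)y=f$.

**Step 3: Induction.** For $N=1$, take $\tilde Y=Y$ and use (11). Suppose $\tilde Y$ works for $N=j$, and apply Step 2 with $f=-\mathcal D_h(\tilde Y)$. The segment from $\tilde Y$ to $\tilde Y+y$ lies within $O(h)$ of $Y$. The mean value formula and (11) give
$$\mathcal D_h(\tilde Y+y)=\mathcal D_h(\tilde Y)+\mathcal D'(Y)y+O(h^{j+1})=O(h^{j+1}).$$
So $\tilde Y+y$ works for $N=j+1$. $\square$

### D.3 Stability

A direct Lipschitz estimate for (3) would amplify errors by $e^{C\Lambda k\tau}$. The next lemma removes $\Lambda$ from the exponent.

**Lemma D.3.** *Let $\tilde Y(0)=Y_0$. Suppose $\tilde Y$ and $\partial_t\tilde Y$ are bounded by $K$, and $\mathcal D_h(\tilde Y)$ is bounded by $\delta\le1/\Lambda$. Put $E_k=\max_{j\le k}\|Y_j-\tilde Y(j\tau)\|$. If $E_k\le1$, then*
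$$E_{k+1}\le C_0\Lambda^2e^{C_0k\tau}(\delta+E_k^2),$$
*where $C_0$ depends only on $K$, $\alpha$ and $\kappa$.*

*Proof.* Let $\tilde Y_j,\tilde\pi_j,\tilde m_j$ be the quantities associated with $\tilde Y$ at time $j\tau$. Put
$$y_j=Y_j-\tilde Y_j,\qquad\chi_j=S(Y_j)-S(\tilde Y_j),\qquad\varepsilon=\delta+E_k^2.$$
Define $v_j$ and $z_j$ by $\partial_\tau v_j+v_j=\chi_j$ and $J_\tau z_j=v_j$, both starting at zero. Subtracting the equations for $Y_j$ and $\tilde Y_j$ gives
$$y_j=y_{\circ,j}+(B_Uv_j,B_Uz_j),\qquad\|y_{\circ,j}\|\le C\delta.\tag{12}$$
Indeed, $y_\circ$ solves the two damped recursions driven by the residual alone. For $j\le k$, Taylor's formula and (10) give
$$\big\|\chi_j-\langle\tilde\pi_j,B_Uv_j\rangle-\langle\tilde m_j,B_Uz_j\rangle\big\|\le C\varepsilon.\tag{13}$$

Now set $\ell_j=\langle\tilde\pi_{j+1},B_Uz_j\rangle$, with the policy taken one step ahead. For $j\ge1$, the discrete product rule gives exactly
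$$J_\tau\ell_j=\langle\tilde\pi_j,B_Uv_j\rangle+\Big\langle\frac{\tilde\pi_{j+1}-\tilde\pi_j}{\eta},B_Uz_j\Big\rangle.\tag{14}$$
The second component of the residual shows that $\tilde\theta_{j+1}-\tilde\theta_j$ differs from $\kappa\tau(\tilde Q_j-\tilde\theta_j)$ by at most $C\tau(\tau+\delta)$. Therefore
$$\Big\|\frac{\tilde\pi_{j+1}-\tilde\pi_j}{\eta}-\tilde m_j\Big\|\le C(\tau+\delta)\le\frac{2C}{\Lambda}.$$
This cancels the factor $\Lambda$ in $\|B_Uz_j\|\le3\Lambda\|z_j\|$. From (13) and (14),
$$\|\chi_j-J_\tau\ell_j\|\le C(\|z_j\|+\varepsilon)\qquad(1\le j\le k).$$

Put $g_j=\partial_\tau z_j+z_j-\ell_j$, so that $J_\tau g_j=\chi_j-J_\tau\ell_j$. Since $\chi_0=0$, we have $z_1=0$ and $g_0=0$. With $\zeta_j=\max_{i\le j}\|z_i\|$, it follows that $\|g_j\|\le C(\zeta_j+\varepsilon)$ for $j\le k$.

The definition of $g_j$ can be rewritten as
$$z_{j+1}=(I+\tau A_U^{\tilde\pi_{j+1}})z_j+\tau g_j.$$
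The operator on the right has norm at most one. Hence $\zeta_{j+1}+\varepsilon\le(1+C\tau)(\zeta_j+\varepsilon)$, and so $\zeta_{k+1}+\varepsilon\le e^{C(k+1)\tau}\varepsilon$. Finally,
$$v_{j+1}=z_{j+1}+\kappa^{-1}\big(A_U^{\tilde\pi_{j+1}}z_j+g_j\big)$$
has norm at most $C\Lambda e^{Ck\tau}\varepsilon$ for $j\le k$. Substituting into (12) proves the lemma. $\square$

### D.4 Proof of Theorem 4.2

Let $K$ exceed the bounds on $Y$ and $\dot Y$ by one, and take $C_0$ from Lemma D.3. Define
$$k_h=\Big\lceil\frac{(2M+1)\log(1/h)}{\lambda\tau}\Big\rceil,\qquad\nu=2M+\frac{C_0(2M+1)}{\lambda}.$$
Then fix an integer $N\ge2\nu+2$ and take $\tilde Y$ from Lemma D.2. For small $h$, it satisfies the hypotheses of Lemma D.3 with this $K$ and with $\delta=C_Nh^N$. There is no circularity, since $K$ and $\nu$ were chosen before $N$.

For $k<k_h$, as long as $E_k\le1$, we obtain
$$E_{k+1}\le C_0h^{-\nu}(C_Nh^N+E_k^2).$$
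If $E_k\le h^{\nu+1}$, the right side is at most $C_0(C_N+1)h^{\nu+2}$, which is at most $h^{\nu+1}$ for small $h$. Since $E_0=0$, induction and Lemma D.2 give
$$\|Y_k-Y(k\tau)\|\le Ch\qquad(k\le k_h).$$

For $k\ge k_h$, Lemma D.1 and Theorem 4.1 give
$$\|Y_k-(Q^U,Q^U)\|\le Ch,\qquad\|Y(k\tau)-(Q^*,Q^*)\|\le Ch.$$
All three bounds hold at $k=k_h$, so $\|Q^U-Q^*\|\le Ch$. This proves (8) for every $k$. The remaining estimates follow from Theorem 4.1, the Lipschitz property of $G$, and (2).

For sharpness, take $r\equiv1$. Then $Q^U=1/\beta_U$ and $Q^*=1/\beta$, while $\beta-\beta_U\ge\frac12\beta^2e^{-\beta}h$. $\square$

## E Proof of zero-temperature convergence (Theorem 4.3)

In this appendix, $G$ and $\pi_\theta$ are defined with temperature $1/\kappa$. Let $\dot\theta=Q$ and $\theta(0)=\kappa^{-1}\log\pi_0$. The actor equation in (9) is then equivalent to $\pi=\pi_\theta$, and $\langle\pi,Q\rangle=\partial_tG(\theta)$.

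The proof of Theorem 3.1 applies with $\partial_t$ in place of $J$. It shows that (9) is equivalent to (6), with
$$\phi=\theta(0)+\int_0^t\psi,\qquad V=\dot Z,\qquad Q=\psi+BV,\qquad\theta=\phi+BZ.$$
Lemma B.2, with $\phi$ cut off after any given finite time, gives global existence and uniqueness. Note that $\|\phi-tr\|\le C$.

**A lower bound on $Z$.** Let $V^\epsilon\in\mathcal S$ be the optimal value at temperature $\epsilon>0$, given by Theorem 4.1. Its equation implies
$$\|V^\epsilon\|\le\|r\|/\beta,\qquad0\le\max_a(r+AV^\epsilon)\le\epsilon\log|\mathcal A|.$$
The last inequality and Itô's formula give $V^*\le V^\epsilon+\epsilon\log|\mathcal A|/\beta$.

Since $G(f)\ge\max_af-\kappa^{-1}\log|\mathcal A|$, there is a constant $c\ge0$, independent of $\epsilon$, with
$$G\big(\phi+A(tV^\epsilon-c)\big)\ge\beta c-C\ge V^\epsilon.$$
Thus $tV^\epsilon-c$ is a subsolution of (6). Comparing and letting $\epsilon\to0$ gives $Z(t)\ge tV^*-c$.

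**Near-monotonicity.** The function $w=\dot V=\langle\pi,\psi+AV\rangle$ satisfies
$$\dot w=A^\pi w+\langle\pi,\dot\psi\rangle+\kappa\,\mathrm{Var}_\pi(Q)\ge A^\pi w-Ce^{-t}.$$
For $0<\lambda<\min\{1,\beta\}$, the maximum principle gives $w\ge-Ce^{-\lambda t}$. Hence $V(t)\ge V(s)-Ce^{-\lambda s}$ for $s\le t$. Averaging over $s\in[0,t]$ yields
$$V(t)\ge\frac{Z(t)-C}{t}\ge V^*-\frac{C'}{t}.$$

Finally, $\langle\pi(t),r+AV(t)\rangle\ge-Ce^{-\lambda t}$. Itô's formula under the fixed policy $\pi(t)$ gives $V^{\pi(t)}\ge V(t)-Ce^{-\lambda t}$, which completes the proof. $\square$

## F Proof of blow-up (Theorem 4.4)

**Part 1.** Theorem 3.1 does not use ellipticity. With $\omega(t)=1-e^{-\kappa t}$, equation (6) reads
$$\dot Z=\log\cosh Z_x-Z-\omega\cos x.$$
Its characteristics, along which $P=Z_x$, solve
$$\dot X=-\tanh P,\qquad\dot P=\omega\sin X-P,\qquad X(0,\xi)=\xi,\qquad P(0,\xi)=0.$$
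They are smooth for all time and satisfy $|P|\le1$. Both $X-\xi$ and $P$ are periodic in $\xi$.

At $\xi=0$ we have $X=P=0$, so
$$\ddot X_\xi+\dot X_\xi+\omega X_\xi=0.$$
Since $\omega\to1>1/4$, Sturm comparison shows that $X_\xi(\cdot,0)$ has a zero. Let $T\in(0,\infty)$ be the first time at which $X_\xi$ vanishes anywhere, say at $\xi_0$. Before $T$, the characteristics define a smooth periodic solution $Z$, and hence a solution of (4).

By (5),
$$Q(t,x,1)-Q(t,x,-1)=2Z_x+\frac2\kappa\big(\partial_x\log\cosh Z_x-Z_x+\omega\sin x\big).$$
Suppose $\|Q(t_n)\|$ stays bounded along some sequence $t_n\uparrow T$. Then the functions $\log\cosh Z_x(t_n,\cdot)$ are uniformly Lipschitz. Put $\Phi(\xi)=\log\cosh P(T,\xi)$. Passing to the limit gives
$$|\Phi(\xi)-\Phi(\xi_0)|\le C|X(T,\xi)-X(T,\xi_0)|=O(|\xi-\xi_0|^3).$$
The last step holds because the smooth nonnegative function $X_\xi(T,\cdot)$ vanishes at $\xi_0$. Thus $\Phi'(\xi_0)=\Phi''(\xi_0)=0$.

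The pair $(X_\xi,P_\xi)$ is a nonzero solution of a linear system, so $P_\xi(T,\xi_0)\ne0$. Then $\Phi'(\xi_0)=0$ forces $P(T,\xi_0)=0$, and this gives $\Phi''(\xi_0)=P_\xi(T,\xi_0)^2>0$. The contradiction proves Part 1.

**Part 2.** Fix $T'<T$. Lemma D.3 does not use ellipticity and applies on finite time intervals. Lemma D.2 needs only a smooth flow and smooth solvability of $\dot z=A^\pi z+g$. Here the latter is a linear transport equation with smooth bounded coefficients, which characteristics solve on each compact subinterval of $[0,T)$.

We can therefore carry out the $N$ corrections of Lemma D.2 on successively shorter intervals, each containing a neighborhood of $[0,T']$ in $[0,T)$. The shortening accommodates the time shift by $\tau$. The induction in Section D.4, now with $\nu=2M$ and constants depending on $T'$, gives
$$\|Q_k-Q(k\tau)\|\le C_{T'}h\qquad(k\tau\le T').$$
Hence $\liminf_{h\to0}\sup_k\|Q_k\|\ge\|Q(T')\|$. Letting $T'\uparrow T$ proves Part 2.

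**Part 3.** With the Boltzmann actor, $Q_k=r+B_UV_k$, where $V_{k+1}=\mathcal TV_k$ and $V_0=0$. Contraction gives $\|V_k\|\le1/\beta_U$. The dynamics commute with translations and $r$ is 1-Lipschitz, so contraction also gives $\mathrm{Lip}(V_k)\le1/\beta_U$. Since $P_u^af(x)=f(x+au)$,
$$\|A_UV_k\|\le\mathrm{Lip}(V_k)+\|V_k\|.$$
Therefore $\|Q_k\|\le1+3/\beta_U\le7$ for every $k$. $\square$
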